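# When does k-Testable tree inference stop generalizing?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest k-Testable tree set in the Strict sense (k-TS) containing a sample S shrinks as k grows. It first becomes finite and then becomes equal to S. For a random sample with n nodes, we locate both values of k up to a bounded error. They are different multiples of log n, whereas for a single string they always coincide. For a uniformly random binary tree they are $\frac34\log_{1+\sqrt3}n$ and $\log_{1+\sqrt3}n$. We also estimate the number of trees inferred from one example between the two thresholds. At the second threshold this number is $4^Y$, with Y asymptotically Poisson.

## I. INTRODUCTION

The inference of k-TS string languages [2] was extended to trees by García [1] (see also [3]). Given k and a sample S, his algorithm returns the smallest k-TS tree set $T_k(S)$ containing S. Theorem IV.1 of [1] shows that $T_2(S)\supseteq T_3(S)\supseteq\cdots$, and that $T_k(S)=S$ once $k-1$ exceeds the depth of every example. For a typical tree with n nodes this bound is of order $\sqrt n$.

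In this paper we ask where the chain really ends, and what it looks like before it does. Let $K_{\rm fin}$ be the least k for which $T_k(S)$ is finite, so that no recursion is inferred. Let $K_{\rm eq}$ be the least k for which $T_k(S)=S$. If S is one string, then $K_{\rm fin}=K_{\rm eq}$. For random trees we prove that

$$K_{\rm fin}=\max\Big\{\frac{\ln n}{\ln(1/\theta)},\ \frac32\cdot\frac{\ln n}{\ln(1/\rho)}\Big\}+O_P(1),\qquad K_{\rm eq}=\frac{2\ln n}{\ln(1/\rho)}+O_P(1).$$

Here $O_P(1)$ is a term bounded in probability, and θ and ρ are explicit constants with $\theta^2<\rho<\theta$. So there is always a long range of k in which the algorithm generalizes, but only to finitely many trees.

Repeats in random strings have been studied in connection with DNA sequencing [4-6], and the corresponding problem for graphs in [7], [8]. Repeated and rare subtrees of random trees are treated in [9], [10]. Our analysis of $K_{\rm eq}$ borrows ideas from these works. The threshold $K_{\rm fin}$ is of another kind, since it depends on chains of repeats of unbounded length.

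## II. PRELIMINARIES AND NOTATION

We use the notation $t/x$ and $depth(t)$ of [1]. A sample S is a finite list of trees over a ranked alphabet V, and $S/u$ is the subtree at its node u. We write $u<v$ if v lies strictly below u. Nodes of different trees are incomparable.

Each symbol σ has one arity $ar(\sigma)$. A symbol with several arities may be split into several symbols, which changes $K_{\rm fin}$ and $K_{\rm eq}$ by at most one.

A *piece* s is a tree from which some subtrees have been removed, leaving *holes*. It has $|s|$ nodes and $w(s)$ holes. A *context* is a possibly empty piece with one hole, and its *length* is the depth of the hole. The *h-root* $r_h(t)$ is the piece formed by the nodes of depth less than h. It is *open* if it has a hole, that is, if $depth(t)\ge h$.

**Throughout, $h=k-1\ge1$.** The k-test vector of t in [1] amounts to $r_h(t)$ together with the set of k-roots of the subtrees of t. Thus $t\in T_k(S)$ iff t has the h-root of a member of S and every k-root occurring in t occurs in S.

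Let p be a positive probability distribution on V with mean arity 1, and suppose that some arity is at least 2. The *weight* $P(s)$ of a piece is the product of p over its nodes. Let τ be the Galton–Watson tree whose labels are drawn independently from p. It is finite almost surely. The trees have total weight 1, and so do the h-roots and the contexts of any given length.

A *random sample* consists of N independent copies of τ, conditioned to have n nodes in total. We assume that this event is possible and that $1\le N\le A\sqrt n$ for a fixed A. Taking $N=1$ and $p(\sigma)$ proportional to $x^{ar(\sigma)}$, for the appropriate x, gives the uniform distribution on the trees over V with n nodes.

Limits are taken as $n\to\infty$, with k and N depending on n. "Whp" means with probability tending to 1. The letter c denotes positive constants depending only on p and A.

Let $b(m,r)$ be the probability that m independent values of $ar(\sigma)-1$ have sum $-r$. We use two classical facts.

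*Cycle lemma* (see [11]). If a word of m symbols has $\sum(ar-1)=-N$, then exactly N of its m cyclic shifts are preorder listings of N trees. Hence N copies of τ have n nodes with probability $\frac Nn b(n,N)$.

*Local limit theorem* [12]. Uniformly in the r for which $m-r$ is a multiple of the greatest common divisor of the arities,

$$b(m,r)=c_1m^{-1/2}\big(e^{-c_2r^2/m}+o(1)\big),$$

and $b(m,r)=0$ for other r. In particular $b(m,r)\le c/\sqrt{m+1}$ and $b(n,N)\ge c/\sqrt n$.

## III. CIRCUITS AND FORKS

Write $u\sim v$ if $r_h(S/u)=r_h(S/v)$. The classes $[u]$ are the states of the automaton of [1]. Let D be the digraph on the classes with an edge $[u]\to[v]$ whenever $u<v$.

A *circuit* is a list of pairs $u_i<v_i$, $1\le i\le j$, such that the $u_i$ are pairwise incomparable and $v_i\sim u_{i+1}$, with indices modulo j. A *fork* is an unordered pair of nodes, its *ends*, having equal h-roots and different k-roots. Their common h-root is open. We denote the number of forks by Y.

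Let $L(u)$ be the set of trees with h-root $r_h(S/u)$ in which every k-root is one occurring in S. Then $T_k(S)$ is the union of the $L(u)$ over the roots of S. If u has label σ of arity m, then

$$L(u)=\bigcup_{v\sim u}\sigma\big(L(v.1),\dots,L(v.m)\big).\tag{1}$$

All the terms of this union coincide when u is not an end.

**Theorem III.1.** Let S be any sample.

a) Replacing a subtree of a member of $T_k(S)$ by a subtree of S with the same h-root gives a member of $T_k(S)$. In particular, $T_k(S)$ is infinite if $u\sim v$ for some $u<v$.

b) If S has no circuit, then D is acyclic and $T_k(S)$ is finite. The h-roots of the nodes of a circuit are open.

c) If $Y=0$, then $T_k(S)=S$.

d) Let $S=\{t\}$, and suppose that the 2Y ends are distinct and pairwise incomparable. Then $|T_k(S)|=4^Y$, and exactly $2^Y$ trees have the k-test vector of t.

*Proof.*

a) The h-root of the whole tree and the k-roots of the proper ancestors see at most h levels of the replaced subtree. For the second claim, replace $S/v$ by $S/u$ repeatedly.

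b) Suppose that D has a cycle. Take a shortest one, with edges given by pairs $u_i<v_i$. If $u_a\le u_b$ with $a\ne b$, the edge $[u_a]\to[v_b]$ shortens it. So the pairs form a circuit.

Every branch of a member of $T_k(S)$ traces a walk in D. Hence the depths are bounded when D is acyclic.

If $r_h(S/u_i)$ is not open, neither is $r_h(S/v_i)$, and $S/u_{i+1}=S/v_i$ is smaller than $S/u_i$. Going round the circuit gives a contradiction.

c) By (1) and induction, $L(u)=\{S/u\}$ whenever there is no end at or below u.

d) The class of a fork $\{u,v\}$ has no third member, since that member would form a fork with u or with v. Hence $L(u)=L(v)=\{t/u,t/v\}$. By (1), the members of $T_k(S)$ are obtained by choosing one of two subtrees at each end. The k-root at an end occurs nowhere else in t. So the test vector is preserved iff the two subtrees of each fork are either kept or exchanged. □

In a string all nodes are comparable, so a) and c) give $K_{\rm fin}=K_{\rm eq}$.

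**Example 1.** Let $t=\sigma(\sigma(a,\sigma(b,b)),\sigma(a,\sigma(c,c)))$. Then $T_2(\{t\})$ is infinite. For $k=3$ the children of the root form the only fork, and four trees are inferred. For $k=4$ only t is inferred. □

## IV. PATTERNS IN A RANDOM SAMPLE

Let $p_*=\max p(\sigma)<1$. Let $a_0$ be a most probable symbol of arity zero and $p_0=p(a_0)$. Put

$$g(z)=\sum_{\sigma\in V}p(\sigma)^2z^{ar(\sigma)},$$

and let $g_h$ be the h-th iterate of g. Since $g(1)$ and $g'(1)$ are at most $p_*$, the map g is a contraction of $[0,1]$. Let q be its fixed point, and define

$$\rho=g'(q),\qquad\theta=\max_{ar(\sigma)\ge1}p(\sigma)\,p_0^{\,ar(\sigma)-1},$$

$$\varepsilon=n\theta^h+n^{3/2}\rho^h,\qquad\lambda=\tfrac12n^2\big(g_h(1)-g_{h+1}(1)\big).$$

Part c) below is the ordered counterpart of Lemma 2.3 of [8].

**Lemma IV.1.** With s ranging over the h-roots:

a) $\theta^2<\rho<\theta$.

b) $P(s)\le c\theta^h$ if s is open.

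c) $\sum P(s)^2w(s)z^{w(s)}=\Theta(\rho^h)$ for each fixed $z>0$ with $g(z)\le1$. Also $\sum P(s)^2w(s)^2\le c\rho^h$.

d) The roots of two independent copies of τ form a fork with probability $2\lambda/n^2$. Moreover $\lambda=\Theta(n^2\rho^h)$.

*Proof.* By induction, $\sum P(s)^2z^{w(s)}=g_h(z)$.

a) Taking $z=0$ and $h\to\infty$ gives $q=\sum_tP(t)^2$. Every tree has a leaf, so $p_0^2<q<p_0$. Substitute these bounds in $\rho=\sum ar(\sigma)p(\sigma)^2q^{ar(\sigma)-1}$ and use $\sum ar(\sigma)p(\sigma)=1$. A symbol of arity at least 2 makes both inequalities strict.

b) Follow a path from the root to a hole. Each side child of its node of depth i carries an $(h-i-1)$-root, which contains a leaf or has at least $h-i-1$ nodes. Its weight is therefore at most $p_0$, except for boundedly many i. Each remaining node of the path, together with its side children, contributes a factor at most θ.

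c) The first sum is $zg_h'(z)=z\prod_{i<h}g'(g_i(z))$, and $g_i(z)\to q$ geometrically. The estimate is uniform on compact sets of such z. For the second sum, take z slightly greater than 1.

d) The probability is $g_h(1)-g_{h+1}(1)=\int_{g(1)}^1g_h'(z)\,dz$. □

We shall use the elementary bound

$$\sum_{m_0+\dots+m_\ell=m}\ \prod_{i=0}^{\ell}(m_i+1)^{-1/2}\le c\,(c\sqrt n)^{\ell-1}\qquad(\ell\ge1,\ m\le n).\tag{2}$$

It holds because the sum is bounded for $\ell=1$, and each further variable contributes at most $c\sqrt n$.

**Lemma IV.2.** Let $s_1,\dots,s_j$ be nonempty pieces and $n'=n-\sum|s_i|\ge0$. Let E be the expected number of tuples of pairwise disjoint occurrences of these pieces in a random sample.

a) $E\le c\,n^j\sqrt{n/(n'+1)}\,\prod P(s_i)$, with c independent of j.

b) For fixed j, $E=(1+o(1))\,n^j\prod P(s_i)$, uniformly over pieces with $O(\log n)$ nodes.

c) The contexts with m nodes have total weight $b(m,0)$.

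d) Let $N=1$ and fix $1\le\ell<j$. If $s_{i+1}$ is required to occur below $s_i$ for all $i\le\ell$, the expectation is $O\big(n^{j-\ell/2}\prod_{i\le j}P(s_i)\prod_{i\le\ell}w(s_i)\big)$.

*Proof.* Contract the occurrence of $s_i$ to a marked node of arity $w(s_i)$. The cycle lemma, applied to words with $n'$ ordinary symbols and j marked ones, gives

$$E=n\,\frac{(n'+j-1)!}{n'!}\cdot\frac{b\big(n',\,N+\sum(w(s_i)-1)\big)}{b(n,N)}\prod P(s_i).$$

Now a) and b) follow from the local limit theorem. The divisibility condition holds because $|s_i|+w(s_i)-1$ is a sum of arities. For c), treat the hole as a marked leaf.

For d), choose for each $i\le\ell$ the hole of $s_i$ that leads to $s_{i+1}$. Cut out the ℓ intervening contexts, and merge $s_1,\dots,s_{\ell+1}$ into one marked node. This gives $\ell+1$ trees, each with a distinguished node (the hole or the merged node).

By the cycle lemma, such trees with m ordinary nodes and i given further marked nodes have total weight at most $cn^i/\sqrt{m+1}$. There are $j-\ell-1$ further marked nodes to distribute. Sum by (2) and divide by $b(n,1)/n$. □

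Fix $M=\lceil4\ln n/\ln(1/p_*)\rceil$, so that $p_*^M\le n^{-4}$. Part b) below is a standard second moment statement (compare [10]).

**Lemma IV.3.**

a) Whp, for all h, every h-root shared by two nodes of S has at most M nodes.

b) Let W be a set of trees of equal depth, each with $O(\log n)$ nodes, whose total weight satisfies $nP(W)\to\infty$. Then whp S has a subtree in W.

*Proof.*

a) Generate N unconditioned trees level by level, from left to right. Let u and v be the i-th and $i'$-th nodes generated, where $i<i'\le n$. A node $u.x$ is always generated before $v.x$. So the first M nodes of the subtree at v copy their counterparts with probability at most $p_*^M$. Sum over $i,i'$ and divide by $\frac Nnb(n,N)\ge cn^{-3/2}$.

b) Subtrees of equal depth at different nodes are disjoint. By Lemma IV.2 b), the number Z of subtrees in W satisfies $\mathbb EZ\sim nP(W)$ and $\mathbb EZ(Z-1)\sim(nP(W))^2$. Apply Chebyshev's inequality. □

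## V. SMALLEST k GIVING A FINITE LANGUAGE

**Theorem V.1.** Let S be a random sample.

a) If $\varepsilon\to0$, then whp S has no circuit and $T_k(S)$ is finite.

b) If $\varepsilon\to\infty$, then whp $T_k(S)$ is infinite.

*Proof.*

a) By Lemma IV.3 a), it suffices to count the circuits whose h-roots $s_i=r_h(S/u_i)$ have at most M nodes.

Let $x_i$ be the address of $v_i$ relative to $u_i$, cut to its first h steps if it is longer. Let $e_i\in[1,h]$ be its length. Let $H_i$ be $s_i$ with everything at and below $x_i$ removed. At $u_i$ there occurs the piece $F_i$ obtained by putting into the hole $x_i$ of $H_i$ a context $C_i$ followed by $s_{i+1}$. The context $C_i$ is empty unless $e_i=h$. These j occurrences are disjoint, because the $u_i$ are incomparable.

First fix the $s_i$ and $x_i$, and let ℓ be the number of indices with $e_i=h$. By Lemma IV.2 a), the expected number of corresponding circuits is at most

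$$(cn)^j\,n^{\ell/2}\prod_iP(H_i)P(s_i).\tag{3}$$

For $\ell\ge1$, this follows by summing over the $C_i$ with Lemma IV.2 c) and (2). For $\ell=0$ we have $n'\ge n-2jM$. Then either $n'\ge n/2$ or $j>n/(4M)$, and in both cases $\sqrt{n/(n'+1)}\le2^j$ for large n.

Next, the pairs $(H_i,x_i)$ determine all the $s_i$. Indeed, $s_i$ is the h-root of $H_i$ with $s_{i+1}$ put at $x_i$. Since $e_i\ge1$, these equations determine the $s_i$ level by level.

Let $a_i=r_{e_i}(s_i)$. The piece $s_i$ contains $a_i$ and, disjointly, the open $(h-e_i)$-root of $s_{i+1}$. Hence

$$P(s_i)\le cP(a_i)\theta^{h-e_i}.\tag{4}$$

The right side depends only on $(H_i,x_i)$, so we may sum over each index separately. The pair $(H_i,x_i)$ consists of $a_i$, a choice of one of its holes, and an $(h-e_i)$-root in each other hole. For $e_i=e$, the index i therefore contributes at most

$$c\,\theta^{h-e}\sum_aP(a)^2w(a)\le c\rho^e\theta^{h-e},$$

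where a ranges over the e-roots. As $\rho<\theta$, the sum of (3) over all choices is at most

$$\sum_{j\ge1}\Big(cn\sum_{e<h}\rho^e\theta^{h-e}+cn^{3/2}\rho^h\Big)^j\le\sum_{j\ge1}(c\varepsilon)^j\to0.$$

b) We first reduce to $N=1$. For $m\le n/2$, the tree containing a uniformly chosen node has m nodes with probability at most $c\frac Nnb(m,1)\le c/\sqrt{nm}$. So it has more than $\delta n$ nodes whp, for any $\delta\to0$. Given its size, it is a conditioned copy of τ. Choose δ with $\delta^{3/2}\varepsilon\to\infty$.

Now let $S=\{t\}$, and note that $h=O(\log n)$. We look for $u<v$ with $u\sim v$. Passing to subsequences, there are two cases.

*Case 1: $n\theta^h\to\infty$.* Let σ attain θ, and let B be the context $\sigma(\,\cdot\,,a_0,\dots,a_0)$. The tree $B^{h+1}[a_0]$ has weight $p_0\theta^{h+1}$, so it occurs whp by Lemma IV.3 b). Its root and first child are equivalent.

*Case 2: $n\theta^h$ is bounded and $n^{3/2}\rho^h\to\infty$.* Choose $\ell=o(\sqrt n)$ with $n\ell\rho^h\to\infty$. Let Γ be a random context of length $\ell+h$ with law P. It is a composition of independent contexts of length one (the usual size-biased spine, see [11]).

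The context Γ has $O(\ell+h)$ side trees, and $\mathbb E\min(|\tau|,x)\le c\sqrt x$. Hence there is $x_n=o(n)$ such that $|\Gamma|\le x_n$ whp.

Choose a uniform node of t. If it has an ancestor at depth $\ell+h$, cut there and write $t=C[t']$. A given context C arises with probability

$$P(C)\,b(n-|C|,1)/b(n,1),$$

which is $(1+o(1))P(C)$ uniformly for $|C|\le x_n$. So we may couple C with Γ in such a way that they agree whp. Given C, the tree $t'$ is a copy of τ conditioned on having $n-|C|$ nodes.

For $0\le i<\ell$, let $s_i$ be the h-root at depth i on the path to the hole of Γ. It equals s with probability $P(s)w(s)$. Let $\hat s_i$ be the tree of depth h obtained by filling its holes with $a_0$. Put $X_i=P(\hat s_i)$ if $|s_i|\le M$, and $X_i=0$ otherwise. The truncation changes the mean by at most $p_*^M$, so Lemma IV.1 c) with $z=p_0$ gives $\mathbb EX_i=\Theta(\rho^h)$.

The variables $X_i$ and $X_{i+e}$ are independent for $e\ge h$. For $0\le e<h$ we have $X_i\le cP(r_e(s_i))\theta^{h-e}$ as in (4), and $r_e(s_i)$ is independent of $X_{i+e}$. Thus $\mathbb EX_iX_{i+e}\le c\rho^e\theta^{h-e}\rho^h$, and

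$$\frac{\operatorname{Var}\sum X_i}{(\mathbb E\sum X_i)^2}\le c\,\frac{n\theta^h}{n\ell\rho^h}\to0.$$

Consequently $n\sum X_i\to\infty$ in probability.

If two of the $s_i$ coincide, we are done. Otherwise $W=\{\hat s_i:|s_i|\le M\}$ has weight $\sum X_i$. By Lemma IV.3 b), whp $t'$ contains some $\hat s_i$. Its root is equivalent to its ancestor of depth i. □

## VI. SMALLEST k GIVING BACK THE SAMPLE

Counting forks, rather than all equivalent pairs, counts each long repeat once. The same device is used for strings in [5].

Fix $R\ge1$. For $h>2R$, call a tree *tame* if:

1. its depth lies in $[h,h+R]$ and its h-root has at most M nodes;
2. all its nodes of depth h lie below one node of depth 2R, the path $z_0,\dots,z_{2R}$ to which is called the *stem*;
3. the nodes of the stem have pairwise different $(h-R)$-roots.

A fork is *tame* if the subtrees at both ends are tame, and *wild* otherwise. Let $Y_R$ be the number of tame forks. Define $\lambda_R$ so that two independent copies of τ form a tame fork with probability $2\lambda_R/n^2$.

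When $\varepsilon\to0$, whp every fork has incomparable ends and an h-root with at most M nodes. In the expectations below we count only such forks.

**Lemma VI.1.** Suppose that $\varepsilon\to0$ and that λ is bounded away from zero. There are numbers $\delta_R$, tending to 0 as $R\to\infty$, such that:

a) $0\le\lambda-\lambda_R\le(\delta_R+o(1))\lambda$. The sum of $w(s)$ over the wild forks, s being the h-root of the fork, has expectation at most $(\delta_R+o(1))\lambda$.

b) Fix j and consider the ordered j-tuples of distinct tame forks. Those whose 2j ends are distinct and pairwise incomparable have expected number $(1+o(1))\lambda_R^j$. The others have expected number $o(\lambda^{j-1})$.

*Proof.*

a) We bound the probability that independent trees $\tau,\tau'$ have the same open h-root while τ is not tame.

Failure of condition 1 contributes at most $c\rho^h\Pr(depth(\tau)>R)+p_*^M$, and $p_*^M=o(\rho^h)$.

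If condition 2 fails, τ and $\tau'$ have equal open $(h-2R)$-roots at each of two addresses of length 2R. This has probability $O(\rho^{2h})$.

If condition 3 fails, τ has equal $(h-R)$-roots at two addresses $x<x'$ of length at most 2R. This root is open, and it is determined level by level by the context between x and $x'$. So the event has probability $O(\theta^h)$. The tree $\tau'$ then copies the h-root of τ with probability $O(\theta^h)$. The product is $o(\rho^h)$, since $\theta^2<\rho$.

Hence a wild fork has probability at most $(c\Pr(depth(\tau)>R)+o(1))\rho^h$, which proves the first claim. By Cauchy–Schwarz and Lemma IV.1 c), the expectation of $w(s)$ on this event is at most $(c\Pr(depth(\tau)>R)^{1/2}+o(1))\rho^h$.

Whether two nodes form a wild fork is decided by their $(h+R+1)$-roots. For the forks that we count, these are disjoint pieces with $O(\log n)$ nodes. Lemma IV.2 b) gives the second claim.

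b) Call an end of the tuple a *top* if no other end of the tuple is strictly above it. The subtrees at the tops are disjoint and tame. Every end has a descendant h levels below it, so it is among the nodes $z_0,\dots,z_R$ of the stem of its top. The tuple thus defines a multigraph on the tops, with j edges labelled by stem positions. There are boundedly many such labelled multigraphs.

Condition 3 excludes loops. To exclude parallel edges, let $\{z_a,z'_b\}$ and $\{z_{a'},z'_{b'}\}$ be different forks between two stems. For $i\le R$, all holes of the common h-root of $z_a$ and $z'_b$ lie below $z_{a+i}$ in one copy and below $z'_{b+i}$ in the other. These two nodes therefore correspond, and they have equal $(h-i)$-roots. The same holds for the second fork.

It follows that $z_{a+R-b}$ and $z_{a'+R-b'}$ both have the $(h-R)$-root of $z'_R$. Condition 3 gives $a'-a=b'-b$, and we may take this number i to be positive. The subtrees at $z_a$ and $z'_b$ differ at depth h. Hence those at $z_{a'}$ and $z'_{b'}$ differ at depth $h-i$, which contradicts $z_{a'}\sim z'_{b'}$.

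By Lemma IV.2 b), we may treat the subtrees at the tops as independent copies of τ, with a factor n for each. In a component with m vertices, reveal them along a spanning tree. The first edge has probability $O(\rho^h)$. Each further tree must have a prescribed open h-root at one of boundedly many addresses, which has probability $O(\theta^h)$. The component contributes $O(\lambda(n\theta^h)^{m-2})$, and this is $o(\lambda)$ for $m\ge3$.

So the graphs other than j disjoint edges contribute $o(\lambda^{j-1})$. For j disjoint edges all ends are tops, and the expectation is $(1+o(1))\lambda_R^j$. □

**Theorem VI.2.** Let S be a random sample, and suppose that $\lambda\to\lambda_0\in(0,\infty)$. Then:

a) Y converges in distribution to the Poisson law of mean $\lambda_0$.

b) $\Pr(T_k(S)=S)\to e^{-\lambda_0}$.

c) If $S=\{t\}$, then whp $|T_k(S)|=4^Y$ and exactly $2^Y$ trees have the k-test vector of t.

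*Proof.* Here $\rho^h=\Theta(n^{-2})$. Since $\theta^2<\rho$, we have $\varepsilon\to0$.

a) Along any subsequence on which $\lambda_R$ converges, Lemma VI.1 b) and the method of factorial moments show that $Y_R$ is asymptotically Poisson with that limiting mean. By Lemma VI.1 a), both $\lambda-\lambda_R$ and $\Pr(Y\ne Y_R)$ are at most $\delta_R\lambda_0+o(1)$. Let $R\to\infty$.

b) If $Y=0$, then $T_k(S)=S$. Suppose that $T_k(S)=S$ although $\{u,v\}$ is a fork. Replacing $S/u$ by $S/v$ turns one member of S into another with the same open h-root s, and whp $|s|\le M$.

Removing s from two members leaves $N+O(M)$ trees with $n-O(M)$ nodes. By the cycle lemma, two given members both have h-root s with probability $O(M)P(s)^2$. The event in question therefore has probability $O(N^2M\rho^h)+o(1)=o(1)$.

c) By Lemma VI.1 b) with $j\le2$, whp the ends of the tame forks are distinct and pairwise incomparable. Let $R\to\infty$ as in a), and apply Theorem III.1 d). □

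**Theorem VI.3.** For a random sample,

$$K_{\rm fin}=\alpha\ln n+O_P(1),\qquad K_{\rm eq}=\beta\ln n+O_P(1),$$

where $\beta=2/\ln(1/\rho)$ and $\alpha=\max\{1/\ln(1/\theta),\frac34\beta\}<\beta$.

*Proof.* The sets $T_k(S)$ decrease with k. The first formula follows from Theorem V.1. For the second, take $k=\lfloor\beta\ln n\rfloor+i$ with i a fixed integer. Then $\lambda=\Theta(\rho^i)$, with constants independent of i. Apply Theorem VI.2 b) along subsequences and let $i\to\pm\infty$. Finally, $\alpha<\beta$ because $\theta^2<\rho$. □

For N independent unconditioned trees, $n/N^2$ and its inverse are bounded in probability, since $\Pr(|\tau|>x)=\Theta(x^{-1/2})$. Conditioning on n shows that Theorem VI.3 then holds with $2\ln N$ in place of $\ln n$.

**Example 2.** For uniform binary skeletons over m terminals, $g(z)=\frac1{4m}+\frac{z^2}4$. Hence

$$\rho=1-\sqrt{1-\tfrac1{4m}},\qquad\theta=\tfrac1{4m}.$$

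As $\rho>\frac1{8m}$, we have $\rho^2>\theta^3$. So $\alpha/\beta=3/4$ for every m. For $m=1$ we get $1/\rho=(1+\sqrt3)^2$, which gives the values in the abstract. □

**Example 3.** For uniform trees with one symbol of each arity 0, 1 and 2, we have $\rho=1-\frac29\sqrt{15}$ and $\theta=\frac13$. Now the other term of the maximum prevails: $\alpha=1/\ln3\approx0.910$, while $\beta\approx1.015$. □

## VII. SIZE OF THE LANGUAGE BETWEEN THE THRESHOLDS

The following theorem covers $k=\lfloor x\ln n\rfloor$ for every fixed x with $\alpha<x<\beta$. For such k, $\lambda=\Theta(n^{2-2x/\beta})$.

**Theorem VII.1.** Let $N=1$. Suppose that $\lambda\to\infty$ and that $\varepsilon\le n^{-\delta}$ for a fixed $\delta>0$. Then whp

$$|T_k(S)|=4^{(1+o(1))\lambda}.$$

*Proof.* Here $h=\Theta(\log n)$. Put $\Delta=\lfloor\eta h\rfloor$ and $h'=h-\Delta$, where $\eta>0$ is so small that $n\theta^{h'}+n^{3/2}\rho^{h'}\le n^{-\delta/2}$. By Theorem V.1, whp there is no circuit for h or for $h'$. We show that each of the statements a)–f) holds whp. The bounds $O(1)$ depend only on p and δ.

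a) *Each open $h'$-root occurs at $O(1)$ nodes.* Its occurrences are incomparable. The expected number of r-tuples of occurrences of a common open $h'$-root with at most M nodes is $O(n(n\theta^{h'})^{r-1})$. This tends to 0 for a large fixed r.

b) *All holes of the h-root of a fork lie below one node of depth Δ.* By Lemma IV.1 c), two independent trees violate this with probability at most $c\rho^{2h'}\sum_aP(a)^2w(a)^2\le c\rho^{2h'}$, where a ranges over the Δ-roots. Since $n^2\rho^{2h'}\to0$, the claim follows from Lemma IV.2 b).

c) *Each downward path of length h meets $O(1)$ forks.* It suffices to treat a path of length Δ. Let z be the lowest end on it. To a fork $\{u,v\}$ with u on the path and $z=u.x$, assign the node $v.x$. This node has the open $h'$-root of z, so by a) it takes $O(1)$ values.

If two different forks receive the same node, they have the form $\{u,v\}$ and $\{u.y,v.y\}$ with $0<|y|\le\Delta$. Some hole of the h-root at u lies below $u.y$, so by b) all of them do. Then the subtrees at $u.y$ and $v.y$ differ at depth $h-|y|$, a contradiction.

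Call two forks *adjacent* if an end of one lies at or below an end of the other, at distance less than h. Non-adjacent forks have disjoint h-roots at their four ends. By c), each fork is adjacent from above to $O(1)$ others. So every set of forks contains a fixed proportion that are pairwise non-adjacent.

d) *Each branch meets $O(1)$ forks.* Otherwise it meets r pairwise non-adjacent forks, for a large fixed r. By Lemma IV.2 d), the expected number of such configurations is $O(\sqrt n\,(n^{3/2}\rho^h)^r)\to0$.

e) *In the subgraph $D'$ of D induced by the classes of ends, each vertex is reachable from $O(1)$ vertices.* The in-degrees are bounded by a) and d). So it suffices to bound the length of shortest paths.

A shortest path with j edges gives pairs $u_i<v_i$ with $v_i\sim u_{i+1}$ for $i<j$. The $u_i$ are incomparable, since otherwise there would be a shortcut or a cycle. Count these as in Theorem V.1 a), with $s_{j+1}=r_h(S/v_j)$.

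The data are now the pairs $(H_i,x_i)$ together with $s_{j+1}$, and in (3) the factor $P(s_1)$ becomes $P(s_{j+1})$. The sum of $P(s_{j+1})$ is at most 1. So is the sum of $P(H_1)$ over the pairs $(H_1,x_1)$ with a given $e_1$. The expectation is therefore $O(n^{3/2}\varepsilon^{j-1})$, which tends to 0 for a large fixed j.

f) *Let $Y'$ count the forks with an end at or below an end of another fork. Then $Y=(1+o(1))\lambda$ and $Y'=o(\lambda)$.* The first claim follows from Lemma VI.1 by Chebyshev's inequality for $Y_R$ and Markov's inequality for $Y-Y_R$, letting $R\to\infty$.

By Lemma IV.2 d), the non-adjacent pairs of forks with comparable ends have expected number $O(n^{7/2}\rho^{2h})=o(\lambda)$. The adjacent pairs of tame forks have expected number $o(\lambda)$ by Lemma VI.1 b).

A wild fork with h-root s is adjacent to $O(w(s))$ forks. This follows from c), because any end inside a copy of s lies on a path to one of its holes. Lemma VI.1 a) bounds the sum of these numbers. Markov's inequality and $R\to\infty$ give the second claim.

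We can now count. Discarding the $Y'$ forks leaves distinct, pairwise incomparable ends. By Theorem III.1 a), $|T_k(S)|\ge4^{Y-Y'}$.

For the upper bound, (1) gives $\ln|T_k(S)|\le\sum_u\ln|L(u)|$ and

$$\ln|L(u)|\le\ln|[u]|+\sum_{v\sim u}\ \sum_{u'>v}\ln|L(u')|,$$

where u and $u'$ range over the ends. As D is acyclic, we may iterate. Thus $\ln|T_k(S)|$ is at most the sum of $\ln|[u_i]|$ over all sequences of ends

$$u_1\sim v_1<u_2\sim v_2<\dots<u_i.$$

Consider first $i=1$. The classes with two members contribute at most $Y\ln4$. Every larger class has bounded size and contains a fork counted by $Y'$, so these classes contribute $O(Y')$.

For $i\ge2$, the node $u_i$ is an end of a fork counted by $Y'$. By a) and e), only $O(1)$ sequences finish at each such node. Therefore $\ln|T_k(S)|\le Y\ln4+O(Y')$, and f) completes the proof. □

## VIII. CONCLUSION

On a random sample, the algorithm of [1] passes through three regimes as k grows. It infers an infinite language up to $\alpha\ln n$, a finite proper extension of the sample up to $\beta\ln n$, and the sample itself thereafter.

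The closest earlier results concern reconstruction. For random strings, the critical window is $2\ln n$ divided by the Rényi entropy of order two, and Poisson approximations for the repeats are available [4-6]. Ding, Jiang and Ma [8] found, up to a factor $1+o(1)$, the radius of the neighbourhoods that determine a sparse random graph. Their constant also comes from the probability that two branching processes agree. Theorem VI.2 c) gives, for ordered trees, the limit law of the number of reconstructions inside the critical window.

These works do not consider the language generated by the observed patterns. We know of no earlier counterpart of Theorems V.1 and VII.1.

Two questions remain open. The first is the limit distribution of the bounded term in $K_{\rm fin}$. The second is whether the formula for α extends to the skeletons of a stochastic context-free grammar with several nonterminals, where we expect θ to be replaced by a joint spectral radius.
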